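\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[small,compact]{titlesec}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On a short proof of the optimality of grid cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

A grid cell is active at a periodic array of places, and such cells are thought to help an animal keep track of its own motion. Papadimitriou \cite{P} supported this view with a theorem: on a ring of neurons with correlated Gaussian noise, the Fisher information about a small displacement is greatest for a family of near-sinusoidal tuning curves. We give a shorter, self-contained proof. The population samples its tuning curve on a regular polygon, and distinct polygons are disjoint, so one finite Fourier expansion yields the optimal value and the whole family together. The same computation covers the noise spectra that earlier arguments leave out.

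\section{Introduction}

The firing fields of a grid cell are arranged in a lattice \cite{Haft}. One proposed explanation is that an animal which navigates by adding up its own small movements must measure them well, and that periodic tuning is the best way to do so. Papadimitriou \cite{P} proved a one-dimensional version of this claim. When $N$ neurons carry evenly rotated copies of one tuning curve, and their signal power is bounded, the most informative curve is a sinusoid at the frequency where the noise is weakest. Moreover, its phase may be distorted at will on one $N$th of the circle, as long as the distortion repeats. How much argument does this theorem really need?

The earlier proofs \cite{M,P} have two stages. They first find the best vector of slopes for each stimulus, and then determine how these vectors can be fitted together into rotated copies of a single curve. We show that the second stage can be dropped. Instead of numbering the neurons, we name each one by the point at which it evaluates the common tuning curve. These points form a regular $N$-gon. The $N$ stimuli that share a polygon now pose literally the same problem, and different polygons involve disjoint sets of slopes. There is nothing left to fit together, and the arbitrary function in the theorem is just a choice of one phase per polygon.

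\paragraph{Related work:}
The model appears in \cite{M} and \cite{P}. Moazzezi \cite{M} expands the slopes in eigenvectors of the covariance matrix and puts all the power on the least eigenvalue. He then uses the Fourier shift theorem to meet the rotation constraint, and obtains the pure sinusoid but not the other optima. Papadimitriou \cite{P} reaches the full family through the Courant--Fischer theorem, the real eigenbasis of a circulant matrix, a change of variables, and a functional equation for the phase.

Our ingredients are standard. The comparison of weighted sums in (3) below is the one made in \cite{M}, and the analysis of Fisher information by Fourier modes is older \cite{YS,SYKS}. Treating a function one coset at a time is the idea behind the Zak transform \cite{Zak} and the fiberization of shift-invariant spaces \cite{CP}, although we need no result from that theory. Our contribution is to use this idea to remove the rotation constraint from the proof. For other optimality theories of grid cells, see the survey \cite{DW}.

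\section{The optimal slope is a sinusoid on each polygon}

Let $\delta=2\pi/N$. A {\em tuning curve} is a real function $f$ on the circle $\mathbb R/2\pi\mathbb Z$, given as an indefinite integral of its {\em slope} $\dot f$. Thus any integrable real function on the circle with integral zero is a slope, and corners are allowed, as they are in \cite{P}.

Neuron $j$, for $j$ modulo $N$, answers the stimulus $\theta$ with $f(\theta+j\delta)$ plus Gaussian noise. The noise covariance $C$ is positive definite, does not depend on $\theta$, and has entries $C_{jl}=c_{l-j}$ with $c_j=c_{-j}$. Writing $\dot{\mathbf f}(\theta)$ for the vector with entries $\dot f(\theta+j\delta)$, the signal power and the Fisher information \cite{Kay} are
$$P(\theta)=\dot{\mathbf f}(\theta)^T\dot{\mathbf f}(\theta),\qquad
I(\theta)=\dot{\mathbf f}(\theta)^TC^{-1}\dot{\mathbf f}(\theta).\eqno(1)$$
A curve is {\em admissible} if $P(\theta)\le1$ for all $\theta$. For each of the $N$ integer frequencies $-N/2<m\le N/2$, put $\lambda_m=\sum_j c_j\cos(mj\delta)$, and let $\lambda$ be the least of these numbers. Phases are understood modulo $2\pi$.

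\begin{theorem}
Every admissible tuning curve has $I(\theta)\le1/\lambda$ for all $\theta$. Suppose that $\lambda_k=\lambda$, where $0<k<N/2$. Then for every measurable phase $\psi$ of period $\delta$,
$$\dot f(\theta)=\sqrt{2/N}\,\sin\bigl(k\theta+\psi(\theta)\bigr)\eqno(2)$$
is the slope of an admissible curve with $I\equiv1/\lambda$. If $\pm k$ are the only frequencies with $\lambda_m=\lambda$, then every admissible curve with $I\equiv1/\lambda$ satisfies {\rm(2)} for some phase $\psi$ of period $\delta$.
\end{theorem}

\noindent{\bf Proof.}
Fix $\theta$, and label neuron $j$ by the point $x=\theta+j\delta$. These points form a regular polygon $X$. The vector $\dot{\mathbf f}(\theta)$ is now the restriction of $\dot f$ to $X$, and $C$ acts on functions on $X$ by $(Ch)(x)=\sum_jc_jh(x+j\delta)$.

On $X$ the $N$ waves $e^{imx}$ have squared norm $N$, and they are orthogonal, since the geometric sum $\sum_je^{i(m-m')j\delta}$ vanishes for $m\ne m'$. Also $C$ multiplies $e^{imx}$ by $\sum_jc_je^{imj\delta}=\lambda_m$, which is therefore positive. So we can write $\dot f(x)=\sum_ma_me^{imx}$ on $X$, and
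$$I(\theta)=N\sum_m\frac{|a_m|^2}{\lambda_m}\ \le\ N\sum_m\frac{|a_m|^2}{\lambda}=\frac{P(\theta)}{\lambda}\ \le\ \frac1\lambda.\eqno(3)$$
Equality holds throughout exactly when $P(\theta)=1$ and only frequencies with $\lambda_m=\lambda$ occur.

The real-valued combinations of $e^{\pm ikx}$ are the functions $A\sin(kx+\psi)$ with constants $A\ge0$ and $\psi$. They have $|a_{\pm k}|=A/2$, so their power $NA^2/2$ is $1$ just when $A=\sqrt{2/N}$. The polygons partition the circle, and a choice of one phase for each polygon is the same thing as a phase function of period $\delta$. Hence (2) gives $P\equiv1$ and $I\equiv1/\lambda$, and nothing else does if $\pm k$ are the only minimizing frequencies.

Finally, (2) is a slope: it sums to $Na_0=0$ over every polygon, so its integral over the circle is $\int_0^\delta\sum_j\dot f(t+j\delta)\,dt=0$. \hfill$\Box$

\medskip
The phase $\psi(\theta)=nN\theta$, with $n$ an integer, gives the true sinusoids. With $K=k+nN$, the nonnegative curve
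$$f(\theta)=\sqrt{2/N}\left(\frac1{|K|}-\frac{\cos K\theta}{K}\right)$$
is optimal, and its peaks form a grid of spacing $2\pi/|K|$.

For a general phase and $0\le t<\delta$, equation (2) reads
$$\dot f(t+j\delta)=\sqrt{2/N}\,\sin\bigl(\tilde\psi(t)+kj\delta\bigr),$$
where $\tilde\psi(t)=kt+\psi(t)$ is an arbitrary measurable phase on $[0,\delta)$. These are the near-sinusoids of \cite{P}; we have restored the factors $\sqrt{2/N}$ and $k$, which are absent from the last formula of Section 2 there.

\paragraph{The remaining spectra:}
Both \cite{M} and \cite{P} take the least eigenspace of $C$ to be a plane spanned by one sine and one cosine. That is exactly the hypothesis in the last sentence of Theorem 1, so no generality has been lost. The equality condition for (3) needs no such hypothesis, and it describes the optima in the other cases as well.

If several frequencies tie, the power on each polygon may be shared among them. If $\lambda_0=\lambda$, the bound is attained by the triangle wave whose slope $\pm1/\sqrt N$ changes sign at intervals of $\delta/2$. If $N$ is even and $\lambda_{N/2}=\lambda$, the same holds with intervals of $\delta$. Indeed, on each polygon these two slopes are constant and alternating, respectively. When $0$ or $N/2$ is the only minimizing frequency, equality forces $|\dot f|\equiv1/\sqrt N$, so no sinusoid is optimal. The restriction $0<k<N/2$ therefore cannot be omitted.

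\section{The torus}

The two-dimensional result of \cite{P} follows by the reduction given there, which we include for completeness. Neuron $(j,l)$ has mean response $f(x+j\delta)g(y+l\delta)$, and the covariance is $C\otimes C$. Let $\mathbf g(y)$ be the vector with entries $g(y+l\delta)$. Since $(C\otimes C)^{-1}=C^{-1}\otimes C^{-1}$, the information about $x$ is
$$I_x=\bigl[\dot{\mathbf f}(x)^TC^{-1}\dot{\mathbf f}(x)\bigr]\,\bigl[\mathbf g(y)^TC^{-1}\mathbf g(y)\bigr].$$
It is assumed in \cite{P} that each direction is optimized on its own. With $g$ held fixed, the second factor does not involve $f$, and is positive wherever $\mathbf g(y)\ne0$. The best admissible $f$ is thus given by Theorem 1. The same applies to $g$, and the result is a product of two near-sinusoids.

\section{Discussion}

What has been saved? The proof in \cite{P} was not long, and we share with it the fact that waves diagonalize a circulant matrix, which we verified directly. We have not needed the Courant--Fischer theorem, the shift theorem, or the derivation and solution of a functional equation. The bound, the construction, and the completeness of the family all come from the single line (3).

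The proof also shows where the freedom in the answer comes from: neither the power nor the information ever compares slopes on different polygons. On $[0,\delta)$, the slope (2) can be any measurable function of absolute value at most $\sqrt{2/N}$. So curves with evenly spaced peaks are optimal, but not every optimal curve has evenly spaced peaks. The proposals in \cite{P} on decoding the displacement, and on the angle between the two axes of the grid, are separate from the optimality theorem, and we have not addressed them.

\end{document}
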